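# A SHORT CONVERGENCE PROOF FOR MIELLOU'S MIXED RELAXATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Introduction

MIELLOU (1976) stated, without printing a proof, that block relaxation with a delayed obstacle converges monotonically to a maximal solution of a finite-dimensional quasi-variational inequality. His operator $\mathcal A$ is continuous and becomes an M-application after a nonnegative diagonal shift. The obstacle map is isotone and half-continuous on the right, the parameters are of under-relaxation type, and the starting vector $u^0\ge0$ satisfies $\mathcal A(u^0)\ge f$.

We give a short, self-contained proof. The operator, the relaxation and both constraints are combined in one single-valued residual. One lemma on this residual and one induction on its sign give the theorem, including its multiprocessor version. The surjectivity assumed by MIELLOU is not needed.

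"Maximal" means here *greatest among the solutions below $u^0$*. When $\mathcal A$ is itself an M-application, we show that this is the greatest of all solutions. In general the qualification, which MIELLOU does not spell out, cannot be removed (Remark 1).

Section I gives the problem and the earlier work. Section II proves both of MIELLOU's propositions.

## § I - BACKGROUND: definitions; the problem; earlier methods

We order $\mathbb R^\beta$ by the cone $K=\mathbb R^\beta_+$. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, $[0,b]$ is the box $\{x:0\le x\le b\}$, and $e_l$ is the $l$-th unit vector. We write $u^p\downarrow u$ for a nonincreasing sequence with limit $u$.

**Definition 1** (RHEINBOLDT). A map $B:\mathbb R^\beta\to\mathbb R^\beta$ is an *M-application* if $B(x)\le B(y)$ implies $x\le y$, and if each $B_l$ is antitone in the variables other than the $l$-th, that is,

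$$x\le y,\quad x_l=y_l\quad\Longrightarrow\quad B_l(y)\le B_l(x). \tag{1.1}$$

**Definition 2.** An isotone map $\Phi:K\to K$ is *half-continuous on the right* if $z^p\downarrow z$ implies $\Phi(z^p)\downarrow\Phi(z)$.

We fix $f\in\mathbb R^\beta$ and assume:

**(1.2)** $\mathcal A:\mathbb R^\beta\to\mathbb R^\beta$ is continuous, and $\mathcal A+\Lambda$ is an M-application for some $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\beta)$ with all $\lambda_l\ge0$.

**(1.3)** $\Phi:K\to K$ is isotone and half-continuous on the right.

Since $\Lambda$ is diagonal, $\mathcal A$ satisfies (1.1). MIELLOU's "L-applications" are required in addition to have $\mathcal A+\Lambda$ onto.

The quasi-variational inequality is:

$$\text{find } u\in[0,\Phi(u)]\ \text{ with }\ (\mathcal A(u)-f,\,v-u)\ge0\quad\text{for all } v\in[0,\Phi(u)]. \tag{1.4}$$

### An equivalent equation

Let $b\in K$ and $x,y\in\mathbb R^\beta$. Then

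$$\Big(x\in[0,b]\ \text{ and }\ (y,v-x)\ge0\ \ \forall v\in[0,b]\Big)\iff (x-b)\vee(x\wedge y)=0. \tag{1.5}$$

Indeed, the left side says that $x$ is the projection of $x-y$ on the box. This projection is $b\wedge(0\vee(x-y))$, and subtracting it from $x$ gives the expression on the right. That expression is the well-known *natural residual*; see for instance KANZOW and FUKUSHIMA.

### Earlier methods

BENSOUSSAN, GOURSAT and LIONS freeze the obstacle, solve the resulting variational inequality exactly, and repeat. TARTAR obtains extremal solutions in an order interval. MIELLOU replaces each exact solve by finitely many relaxation sweeps, and describes the frozen obstacle by a delay in the sense of CHAZAN and MIRANKER.

The closest convergence arguments we know concern equations and fixed points. Monotone relaxation from a supersolution is treated by RHEINBOLDT. Asynchronous versions are due to MIELLOU (1975), BERTSEKAS, EL BAZ, and MIELLOU, EL BAZ and SPITERI. Our induction descends from these supersolution arguments.

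The lemma below also uses known ideas. Comparison through $x\vee y$ belongs to the theory of M- and P-functions of MORÉ and RHEINBOLDT. The transfer of P-type properties to the natural residual appears in RAVINDRAN and GOWDA. Existence through an extremal subsolution is Perron's idea, used for complementarity problems by TAMIR. Our contribution is to arrange these ideas around one residual for the whole delayed algorithm. No result from these works is assumed.

## § II - THE MIXED ALGORITHM WITH DELAYS, THROUGH ITS RESIDUAL

### The subproblems and their residual

Partition $\{1,\dots,\beta\}$ into blocks $I_1,\dots,I_\alpha$. Let $P_j:\mathbb R^\beta\to\mathbb R^\beta$ set the coordinates outside $I_j$ to zero. Each block has parameters $\theta_j\ge0$ and $\omega_j\in[0,1]$, subject to MIELLOU's two conditions:

**(2.1)** $\theta_j\ge\lambda_l$ for all $l\in I_j$.

**(2.2)** Either $\omega_j=1$, or there is $d_j>0$ with $(1-\omega_j)d_j\le\theta_j$ and

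$$\mathcal A_l(w+\delta)-\mathcal A_l(w)\le d_j\delta_l\qquad(w\in\mathbb R^\beta,\ \delta\in P_jK,\ l\in I_j).$$

In particular, $\theta_j>0$ if $\omega_j=0$. For $x\in\mathbb R^\beta$ and $w,z\in K$, define

$$H_l(x,w)=\mathcal A_l\big(w+\omega_jP_j(x-w)\big)+\theta_j(x_l-w_l)-f_l\qquad(l\in I_j).$$

The $j$-th subproblem with data $(w,z)$ asks for numbers $x_l\in[0,\Phi_l(z)]$, $l\in I_j$, such that

$$\sum_{l\in I_j}H_l(x,w)(v_l-x_l)\ge0\quad\text{for all }v\in[0,\Phi(z)]. \tag{2.3}$$

We work with the residual

$$R(x,w,z)=\big(x-\Phi(z)\big)\vee\big(x\wedge H(x,w)\big). \tag{2.4}$$

It has the following properties.

**(a)** Block $j$ of $R$ depends on $x$ only through $P_jx$. By (1.5), it vanishes exactly when that block of $x$ solves (2.3). As $H(u,u)=\mathcal A(u)-f$, problem (1.4) is the equation $R(u,u,u)=0$.

**(b)** $R$ is a continuous function of $(x,w,\Phi(z))$. As functions of $x$, both $H$ and $R$ inherit (1.1) from $\mathcal A$.

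**(c)** $R$ is antitone in $w$ and in $z$. For $z$ this follows from (1.3). For $w$, let $l\in I_j$. Raising $w$ outside $I_j$ cannot raise $H_l$, by (1.1). Raising $w$ by $\delta\in P_jK$ changes $H_l$ by $-\theta_j\delta_l\le 0$ if $\omega_j=1$, and by at most $((1-\omega_j)d_j-\theta_j)\delta_l\le0$ otherwise.

**Lemma.** *Assume (1.2), (1.3), (2.1), (2.2). Fix $w,z\in K$ and write $R(x)=R(x,w,z)$. Then*

$$R(x)\le R(y)\ \Longrightarrow\ x\le y,$$

*and $R$ has exactly one zero. This zero, denoted $G(w,z)$, lies in $[0,\Phi(z)]$.*

*Proof.* Write $H(x)=H(x,w)$. Suppose $R(x)\le R(y)$, and put $m=x\vee y$. If $x_l>y_l$, then $H_l(x)\le H_l(y)$, since otherwise the $l$-th coordinates of all three terms in (2.4) would be strictly larger at $x$ than at $y$. For such $l$, (1.1) gives $H_l(m)\le H_l(x)\le H_l(y)$. For the other $l$, it gives $H_l(m)\le H_l(y)$ directly.

Fix $j$, and put $B=\mathcal A+\Lambda$, $\eta=w+\omega_jP_j(y-w)$ and $\xi=\eta+\omega_jP_j(m-y)\ge\eta$. For $l\in I_j$,

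$$B_l(\xi)-B_l(\eta)+(\theta_j-\omega_j\lambda_l)(m_l-y_l)=H_l(m)-H_l(y)\le0. \tag{2.5}$$

Thus $B_l(\xi)\le B_l(\eta)$ for $l\in I_j$ by (2.1), and for $l\notin I_j$ by (1.1). Since $B$ is an M-application, $\xi=\eta$. If $\omega_j>0$, this says that $P_jm=P_jy$. If $\omega_j=0$, the same equality follows from (2.5) and $\theta_j>0$. Hence $m=y$, that is, $x\le y$. In particular, $R$ has at most one zero.

The set $S=\{x\in K:R(x)\le0\}$ is closed, contains $0$ and lies in $[0,\Phi(z)]$. Choose $x\in S$ with the largest sum of coordinates. If $R_l(x)<0$ for some $l$, then (b) gives $x+\varepsilon e_l\in S$ for small $\varepsilon>0$, a contradiction. So $R(x)=0$. ∎

MIELLOU's first proposition follows at once. We include it for completeness; the convergence proof uses only the Lemma and (a)–(c).

**Proposition 1.** *Under (1.2), (1.3), (2.1), (2.2), each subproblem (2.3) has a unique solution, namely block $j$ of $G(w,z)$. The map $G$ is isotone in both arguments, continuous in $w$ and half-continuous on the right in $z$. The solutions of (1.4) are the fixed points of $F(w)=G(w,w)$.*

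*Proof.* The first and last assertions follow from (a) and the Lemma. If $w\le\tilde w$ and $z\le\tilde z$, then $R(G(w,z),\tilde w,\tilde z)\le0$ by (c), so $G(w,z)\le G(\tilde w,\tilde z)$ by the Lemma. If $w^n\to w$ and $z^n\downarrow z$, the vectors $G(w^n,z^n)$ stay in $[0,\Phi(z^0)]$. By (b) and (1.3), each of their cluster points is a zero of $R(\cdot,w,z)$, so they converge to $G(w,z)$. ∎

### The mixed algorithm and its convergence

At step $p\ge0$ a set $h(p)\subset\{1,\dots,\alpha\}$ of blocks is updated, with delays $k^1_1(p),\dots,k^1_\alpha(p),k^2(p)\in\{0,\dots,p\}$. We assume:

**(2.6)** Each $j$ belongs to $h(p)$ for infinitely many $p$. The sequences $p-k_i^1(p)$ and $p-k^2(p)$ are nondecreasing and tend to infinity.

Starting from $u^0\in K$, put

$$w^p=\sum_{i=1}^\alpha P_iu^{p-k^1_i(p)},\qquad z^p=u^{p-k^2(p)},\qquad P_ju^{p+1}=\begin{cases}P_jG(w^p,z^p),&j\in h(p),\\ P_ju^p,&j\notin h(p).\end{cases} \tag{2.7}$$

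By the Lemma, this defines a sequence in $K$. MIELLOU's algorithm with $r$ sweeps for each obstacle is the case

$$h(p)=\{1+(p\bmod\alpha)\},\qquad k_i^1(p)=0,\qquad k^2(p)=p\bmod r\alpha,$$

which satisfies (2.6). The general case covers his multiprocessor version (see Remark 2).

**Proposition 2.** *Assume (1.2), (1.3), (2.1), (2.2), (2.6), and let $u^0\in K$ satisfy $\mathcal A(u^0)\ge f$. Then the iterates (2.7) satisfy $u^p\downarrow u$, where $u$ is a fixed point of $F$ and is the greatest solution of (1.4) in $[0,u^0]$. If $\mathcal A$ is itself an M-application, $u$ is the greatest of all solutions of (1.4).*

*Proof.* Write $R^p=R(\cdot,w^p,z^p)$. Let $v$ be either $0$ or a solution of (1.4) in $[0,u^0]$. In both cases $R(v,v,v)\le0$. We prove by induction that

$$v\le u^p\le\dots\le u^0\qquad\text{and}\qquad R^p(u^p)\ge0. \tag{2.8}$$

For $p=0$ we have $R^0(u^0)\ge u^0\wedge(\mathcal A(u^0)-f)\ge0$.

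Suppose that (2.8) holds at $p$. Then $w^p,z^p\ge v$, so by (c)

$$R^p(v)\le0\le R^p(u^p).$$

The Lemma gives $v\le G(w^p,z^p)\le u^p$, and hence $v\le u^{p+1}\le u^p$. By (2.6), it follows that $w^{p+1}\le w^p$ and $z^{p+1}\le z^p$. Therefore

$$R^{p+1}(u^{p+1})\ge R^p(u^{p+1})\ge0.$$

The first inequality is (c). The second is (a): the update sets the blocks $j\in h(p)$ of $R^p$ to zero and leaves the others unchanged. This proves (2.8).

Consequently $u^p\downarrow u$ for some $u$ with $v\le u\le u^0$. By (2.6), $w^p\downarrow u$ and $z^p\downarrow u$, so (b) and (1.3) give

$$R^p(u^{p+1})\longrightarrow R(u,u,u).$$

Each block of the left side is zero infinitely often. Thus $R(u,u,u)=0$, which means that $u$ solves (1.4) and $u=F(u)$. Since $u\ge v$ for every choice of $v$, it is the greatest solution in $[0,u^0]$.

Finally, suppose that $\mathcal A$ is an M-application, and let $v$ be any solution. Apply the Lemma with one block, $\Lambda=0$, $\theta_1=0$, $\omega_1=1$ and $z=v$, so that $H(x,w)=\mathcal A(x)-f$. The residual is zero at $v$ and nonnegative at $u^0$. Hence $v\le u^0$, and so $v\le u$. ∎

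### Remarks

**1. The meaning of "maximal".** Take $\beta=1$, $\mathcal A=0$, $f=0$, $\Phi\equiv1$ and $\lambda_1=\theta_1=\omega_1=1$. All of MIELLOU's hypotheses hold, including surjectivity. Every point of $[0,1]$ solves (1.4), but the admissible start $u^0=0$ gives $u^p=0$ for all $p$. So maximality without reference to $u^0$ is false in general. By Proposition 2, the limit is the greatest of all solutions exactly when $u^0$ bounds them all.

**2. The delays.** The bound on the delays in MIELLOU's multiprocessor version is misprinted. We read it as the usual uniform bound, which together with his other conditions implies (2.6). Some condition of this kind is necessary. Take $\beta=1$, $\mathcal A(x)=x$, $f=u^0=\omega_1=1$, $\lambda_1=\theta_1=0$, $\Phi(z)=z/2$ and $k^2(p)=p$. The iterates stop at $1/2$, whereas the only solution is $0$.

**3. What is simplified.** MIELLOU's statements point to a proof in three stages: solve block inclusions containing a subdifferential, establish that the solution map is isotone and continuous, and then prove convergence of its delayed iterates. The residual shortens or removes each stage.

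- Solvability comes from maximizing a sum over a compact set. It needs no theory of surjective M-functions or their subfunctions, no multivalued operator and no fixed-point theorem.
- The regularity of $G$ is not needed for convergence, because the limit is taken in the explicit formula (2.4). No cases are distinguished according to which constraint is active.
- The inequality $R^p(u^p)\ge0$ holds on every block at every step. There is thus no need to track the last update of a block, to separate inner from outer iterations, or to invoke an asynchronous convergence theorem.
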